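\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CQ}{\mathbf{CQ}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\NB}{\noindent N.B.:\ }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Marginals Are Privately Releasable Below the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that under \emph{every} distribution on $\{0,1\}^n$, all disjunctions
are approximated by linear combinations of $2^{O(n^{0.293})}$ functions, and
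that these functions can be found with statistical queries. It follows that all
marginals of a database with $n$ attributes can be released with pure
differential privacy and any constant worst-case error, with running time and
database size $2^{O(n^{0.293})}$. For $k$-way marginals,
$2^{k^{0.415}\,\mathrm{polylog}\,n}$ rows suffice for an algorithm that runs in
time polynomial in this bound and in $n^k$. The previous bounds for private
release, $2^{\tO(\sqrt n)}$ and $n^{O(\sqrt k)}$, came from polynomial
approximation, which cannot pass the square root. We also obtain an agnostic
learning algorithm for coverage functions that makes no assumption on the
distribution.
\end{abstract}

\section{Introduction}

For $x,q\subseteq[n]$, let $\Dis(x,q)$ be $1$ if $x\cap q=\emptyset$ and $0$
otherwise. A function $f:2^{[n]}\to[0,1]$ is a \emph{coverage function} if
\[
f(x)=\sum_{q\subseteq[n]} w_q\,(1-\Dis(x,q)),\qquad w_q\ge0,\qquad \sum_q w_q\le1 .
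\]
These are the submodular functions that arise in private data release. If $D$
is a database whose rows are sets of attributes, then the fraction $\CQ_D(c)$
of rows that satisfy a monotone disjunction $c$ is a coverage function of $c$
\cite{GHRU11}. Releasing this fraction for all disjunctions of at most $k$
literals is the same as releasing all $k$-way marginals of $D$.

Cheraghchi, Klivans, Kothari and Lee \cite{CKKL12} used noise stability to
approximate submodular functions by low-degree polynomials under product
distributions, and they observed that such approximations give private release
algorithms. Under other distributions, or for worst-case error, a disjunction
can require degree $\Omega(\sqrt n)$. No other basis fixed in advance helps:
a space of functions that approximates all disjunctions under all distributions
has dimension $2^{\Omega(\sqrt n)}$ \cite{Raz03,KS10}.

The main contribution of this paper is a much smaller basis that is adapted to
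the distribution. It is built from statistical queries alone, so it can be
adapted to a private database.

\begin{definition}[Tests]
A \emph{test} is a randomized circuit that accepts or rejects a set
$x\subseteq[n]$. We identify it with its acceptance probability
$\phi(x)\in[0,1]$. A \emph{statistical query} of tolerance $\eta$ to a random
set $X$ submits a test $\phi$ and receives a number within $\eta$ of
$\E\,\phi(X)$.
\end{definition}

\begin{definition}[Dictionaries]
A \emph{dictionary of size $N$} consists of at most $N$ tests $\phi_i$ and
coefficient functions $c_i:2^{[n]}\to[-N,N]$, each given by a circuit of size
at most $N$. Its \emph{error} on a random set $X$ is
\[
\max_{q\subseteq[n]}\ \E\,\bigl|h_q(X)-\Dis(X,q)\bigr|,
\qquad\text{where } h_q(x)=\sum_i c_i(q)\,\phi_i(x).
\]
A statistical query algorithm has \emph{cost} $t$ if it runs in time $2^t$,
uses tolerance $2^{-t}$, and outputs a dictionary of size $2^t$.
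\end{definition}

Our main theorem is the following. Here and below, $\tO$ hides a fixed power
of $\log n$.

\begin{theorem}\label{thm:main}
Fix $\beta\in(\sqrt2-1,1]$ and $\gamma\in(1-1/\sqrt2,1/2]$. Given an integer
$\ell\ge1$ and statistical query access to an arbitrary random set
$X\subseteq[n]$, one can construct a dictionary with error at most $2^{-\ell}$
on $X$
\begin{enumerate}
\item at cost $\tO(k^{\beta}\ell^{1-\beta})$, if $|X|\le k$ always;
\item at cost $\tO(n^{\gamma}\ell^{1-\gamma})$ in general.
\end{enumerate}
\end{theorem}
\NB $\sqrt2-1<0.415$ and $1-1/\sqrt2<0.293$.

\medskip
Taking $X$ to be a random row of the database gives our first release
algorithm. In both corollaries $\alpha,\delta\in(0,1/2]$ and $\eps\in(0,1]$.

\begin{corollary}\label{cor:all}
For some $M=2^{O(n^{0.293}\log(1/\alpha))}$ there is an $\eps$-differentially
private algorithm that, given a database with $|D|\ge M\log(1/\delta)/\eps$
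rows, runs in time $M|D|$ and outputs a circuit $H$ such that with probability
$1-\delta$,
\[
|H(c)-\CQ_D(c)|\le\alpha\qquad\text{for every disjunction } c .
\]
\end{corollary}

Taking $X$ to be a random query gives the second. Let $\CCC_k$ be the class of
disjunctions of at most $k$ literals.

\begin{corollary}\label{cor:kway}
For some $M=2^{\tO(k^{0.415}\log(1/\alpha))}$ there are $\eps$-differentially
private algorithms that, given $|D|\ge M\log(1/\delta)/\eps$ rows, output with
probability $1-\delta$ a circuit $H$ such that
\begin{enumerate}
\item $\E_{c\sim\Pi}|H(c)-\CQ_D(c)|\le\alpha$, in time $\poly(M,|D|)$, given
samples from any distribution $\Pi$ on $\CCC_k$;
\item $|H(c)-\CQ_D(c)|\le\alpha$ for every $c\in\CCC_k$, in time
$\poly(n^k,M,|D|)$.
\end{enumerate}
\end{corollary}

\subsection{Related Work}

Private multiplicative weights \cite{HR10} releases all marginals from
$\poly(n)$ rows, but takes time $2^{\Theta(n)}$. The faster algorithms of
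\cite{GHRU11,CKKL12,FK14} guarantee small average error under product or
symmetric distributions on queries. Hardt, Rothblum and Servedio \cite{HRS12}
handle arbitrary distributions on queries, still with average error. Their time
and database size are $2^{\tO(n^{1/3})}$ for all marginals and roughly
$n^{\sqrt k}$ for $k$-way marginals. For worst-case error, the bound to compare
with is due to Thaler, Ullman and Vadhan.

\begin{theorem}[\cite{TUV12}]\label{thm:tuv}
For some $M=n^{O(\sqrt k\log(1/\alpha))}$ there is an $\eps$-differentially
private algorithm that, given $|D|\ge M/\eps$ rows, runs in time $M|D|$ and
with high probability releases all $k$-way marginals to within $\alpha$.
\end{theorem}

For $k=n$, Corollary~\ref{cor:all} lowers the exponent from $1/2$ to $0.293$,
which is also below the average-error exponent of \cite{HRS12}.
Corollary~\ref{cor:kway} needs fewer rows than Theorem~\ref{thm:tuv} once $k$
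exceeds a fixed power of $\log n$. It gives no improvement for smaller $k$, and
the case of constant $k$ remains open. Two other trade-offs are known at
constant error. Chandrasekaran et al.\ \cite{CTUW14} use $\poly(n)$ rows and
time $\min\{\exp(n^{1-\Omega(1/\sqrt k)}),\exp(n/\log^{0.99}n)\}$. Dwork,
Nikolov and Talwar \cite{DNT15} use about $n^{\lceil k/2\rceil/2}$ rows and
time $\poly(n^k)$.

Bases that depend on the distribution were used for symmetric distributions by
Feldman and Kothari \cite{FK15}. The closest work in technique is that of
Diakonikolas, Kane and Ren \cite{DKR25} and of Chen, Patel and Servedio
\cite{CPS25}, who agnostically learn disjunctions in time $2^{\tO(n^{1/3})}$.
They reduce to examples of small Hamming weight $k$ and then use polynomials of
degree $\sqrt k$. Our Lemma~\ref{lem:dense} is a version of their reduction,
and with those polynomials it would already give exponent $1/3$ in
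Corollary~\ref{cor:all}. The new ingredient is the first part of
Theorem~\ref{thm:main}, which goes below $\sqrt k$ on sets of size $k$.

\subsection{Applications to Learning}

Section~\ref{sec:learn} shows that coverage functions are agnostically
learnable to constant accuracy in time $2^{O(n^{0.293})}$ under every
distribution. If the examples are bundles of at most $k$ items, the time is
$2^{\tO(k^{0.415})}$.

\section{Preliminaries}\label{sec:prelim}

We assume $n\ge2$ and put $L=\lceil\log_2 n\rceil$. Hidden constants, including
the power of $L$ in $\tO$, may depend on $\beta$ and $\gamma$. We write $J+y$
for $J\cup\{y\}$, and $\nu(S)=\sum_{y\in S}\nu(y)$ for weights $\nu$ on $[n]$.
Randomized circuits may draw uniform elements of finite sets.

Suppose an event $\mathcal E$ is decided by a test applied to $X$. One query of
tolerance $\eta/2$, shifted upward, gives a number $\hP(\mathcal E)$ with
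\[
\Pr[\mathcal E]\le\hP(\mathcal E)\le\Pr[\mathcal E]+\eta .
\]
We call it an \emph{$\eta$-estimate}. To \emph{fix the coins} of a test $\phi$
to accuracy $\sigma$ is to replace it by its average $\tilde\phi$ over
$O((n+\log(1/\delta))/\sigma^2)$ random coin strings. By Hoeffding's inequality
and a union bound, with probability $1-\delta$ we have
$|\tilde\phi(x)-\phi(x)|\le\sigma$ for all $x$.

We use two more standard tail bounds. If $I_1,\dots,I_s\in[0,1]$ are adapted to
a filtration and $p_i$ is the conditional mean of $I_i$ given the past, then
each of the events $\sum_i(I_i-p_i)>a$ and $\sum_i(p_i-I_i)>a$ has probability
at most $e^{-2a^2/s}$ (Azuma--Hoeffding). A sum of independent indicators with
mean at most $a/6$ is at least $a$ with probability at most $2^{-a}$
(Chernoff).

\begin{definition}[Achievable exponents]
A number $\beta\in[0,1]$ is \emph{achievable} if the conclusion of the first
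part of Theorem~\ref{thm:main} holds for it, for all $n,k,\ell$.
\end{definition}

The \emph{trivial dictionary} has the tests $\phi_A(x)=\ind[x=A]$ for
$|A|\le k$ and the coefficients $c_A(q)=\Dis(A,q)$. It has error zero and cost
$\tO(k)$. Thus $1$ is achievable, the case $\ell\ge k$ never needs an argument,
and any exponent above an achievable one is achievable.

\section{Disjunctions Have Small Dictionaries}\label{sec:main}

We will show that if $\beta$ is achievable, then so is $(1+\beta)/(3+\beta)$.
Sections~\ref{sec:noise}--\ref{sec:decomp} provide the three tools, and
Section~\ref{sec:sparse} combines them. Section~\ref{sec:dense} removes the
bound on $|X|$. Until then, $g\ge2$ and $\ell\ge1$ are integers, and
\begin{equation}\label{eq:params}
s=1000\,g\ell L^4,\qquad m=g^2s .
\end{equation}

\subsection{Undoing Noise}\label{sec:noise}

Let $Y$ be a noisy copy of $x$ that keeps each element independently with
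probability $1/g$. Then
\[
\E\,\Dis(Y,q)=(1-1/g)^{|x\cap q|}.
\]
Multiplying by a polynomial of degree about $g\ell$ undoes this noise. The
construction is the usual one for approximating OR with small error
\cite{KLS96,BCWZ99}.

\begin{lemma}\label{lem:poly}
There is an explicit polynomial $P$ of degree $d\le36g\ell L^3$ with $P(0)=1$
such that for $z=1,\dots,n$,
\[
|P(z)|\,(1-1/g)^z\le2^{-\ell}\qquad\text{and}\qquad|P(z)|\le2^{s/10}.
\]
\end{lemma}
\begin{proof}
Put $G=9gL^2$, $w=\ell G^2$ and $b=3G\ell L$. With $T_b$ the Chebyshev
polynomial of degree $b$, let
\[
P(z)=\frac{T_b\bigl(1+(\ell-z)/w\bigr)}{T_b(1+G^{-2})}\,
\prod_{i=1}^{\ell}\Bigl(1-\frac zi\Bigr).
\]
Then $P(0)=1$, the degree is $d=b+\ell\le36g\ell L^3$, and $P$ vanishes at
$1,\dots,\ell$. The denominator is at least
$\frac12(1+1/G)^b\ge2^{3\ell L-1}\ge n^\ell2^\ell$.

For $\ell<z\le\min(w,n)$, the numerator is at most $1$ and the product is at
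most $n^\ell$ in absolute value, so $|P(z)|\le2^{-\ell}$. For every $z\le n$,
the inequality $|T_b(u)|\le(2\max(1,|u|))^b$ gives
$|P(z)|\le(2n)^d\le2^{72g\ell L^4}\le2^{s/10}$. This also settles the case
$z>w$, where $(1-1/g)^z\le2^{-w/g}=2^{-81g\ell L^4}$.
\end{proof}

It therefore suffices to approximate $\Dis(Y,q)$ to within about $2^{-s}$. As a
warm-up, suppose that $\Pr[J\subseteq X]\le\prod_{y\in J}\nu(y)$ for all $J$,
as holds for a product distribution, and that $\nu(q)\le g^2\ell$. Then
inclusion--exclusion for $\Dis(Y,q)$, cut off at sets of size $s$, has expected
error at most $(g\ell)^s/s!\le2^{-s}$. In general this fails, because the
presence of $J$ in $X$ can make a set $E(J)$ of other elements much more
likely. We will take those elements out of the expansion and treat them by
recursion.

\subsection{Inclusion--Exclusion over Free Sequences}

Suppose a set $E(J)\subseteq[n]$ is given for each $J\subseteq[n]$ with
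$|J|<s$. A sequence $J=(y_1,\dots,y_j)$ of $j\le s$ distinct elements is
\emph{free} if $y_i\notin E(\{y_1,\dots,y_{i-1}\})$ for all $i$. We use the
same letter for a sequence and for its set of entries.

For a linearly ordered set $Y\subseteq[n]$, write $J\preceq Y$ if $J$ is a
subsequence of $Y$. In that case, and for $|J|<s$, let
\[
Y_J=\{y\in Y\setminus J:\ y\in E(J_{<y})\},
\]
where $J_{<y}$ is the set of entries of $J$ that precede $y$ in $Y$. Note that
$Y_J$ does not depend on $q$.

\begin{lemma}\label{lem:ie}
For every ordered set $Y$ and every $q\subseteq[n]$,
\[
\Biggl|\Dis(Y,q)-\sum_{\substack{J\subseteq q\text{ free}\\|J|<s}}
(-1)^{|J|}\,\ind[J\preceq Y]\,\Dis(Y_J,q)\Biggr|
\ \le\sum_{\substack{J\subseteq q\text{ free}\\|J|=s}}\ind[J\preceq Y].
\]
\end{lemma}
\begin{proof}
We have $\Dis(Y,q)=\sum_{A\subseteq Y\cap q}(-1)^{|A|}$. Scan each $A$ in
order, and select an element when it lies outside $E(S)$, where $S$ is the set
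selected so far. Stop if $s$ elements have been selected. The result is a free
sequence $J(A)\preceq Y$ contained in $q$.

Let $J\preceq Y$ be free and contained in $q$. If $|J|<s$, induction along the
scan shows that $J(A)=J$ exactly when
$J\subseteq A\subseteq J\cup(Y_J\cap q)$. These sets $A$ contribute
$(-1)^{|J|}\Dis(Y_J,q)$. If $|J|=s$, then $J(A)=J$ exactly when
$J\subseteq A\subseteq J\cup F$, where $F$ consists of those
$y\in(Y\cap q)\setminus J$ that either follow the last entry of $J$, or precede
it and lie in $E(J_{<y})$. These sets contribute $0$ or $\pm1$ in total.
\end{proof}

\noindent\emph{Remark.} Grouping an alternating sum into intervals is a
classical device. It underlies Whitney's broken circuit theorem \cite{Whi32}
and Penrose's treatment of the cluster expansion \cite{Pen67}. What matters
here is that each remaining term is again a disjointness problem.

\subsection{Decomposing a Distribution}\label{sec:decomp}

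The next lemma is the heart of the proof. It divides any distribution on small
sets into cells. Within a cell, the assumption of the warm-up holds along free
sequences, while $X$ meets each exceptional set $E(J)$ in few elements.

\begin{lemma}\label{lem:decomp}
Let $|X|\le k\le n$ always. For some $t_0=\tO(k/g^2+s)$, in time $2^{t_0}$ and
with tolerance $2^{-t_0}$ one can construct a set $V$ of at most $2^{t_0}$
\emph{cells}, a randomized circuit $\lambda:2^{[n]}\to V\cup\{\bot\}$, and for
each $v\in V$ positive weights $\nu_v$ on $[n]$ and sets $E_v(J)$ for $|J|<s$,
with the following properties. Write $p_v=\Pr[\lambda(X)=v]$ and
$\Pr_v[\mathcal E]=\Pr[\mathcal E\text{ and }\lambda(X)=v]$.
\begin{enumerate}
\item[(a)] $\Pr[\lambda(X)=\bot]\le2^{-\ell}$, and $p_v\ge2^{-t_0}$ for all
$v\in V$.
\item[(b)] For every $q$, the sum of $\Pr_v[X\cap q=\emptyset]$ over the cells
with $\nu_v(q)>3g^2\ell$ is at most $2^{-\ell}$.
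\item[(c)] There are $\delta_v\ge0$ with $\sum_v\delta_v\le2^{-3sL}$ such that
for all $v$, all $|J|<s$ and all $y\notin J\cup E_v(J)$,
\begin{align}
{\Pr}_v\bigl[\,|X\cap E_v(J)|\ge m\,\bigr]&\le\delta_v,\label{eq:few}\\
{\Pr}_v[J+y\subseteq X]&\le40\,\nu_v(y)\,{\Pr}_v[J\subseteq X]+\delta_v.
\label{eq:step}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
R=\Bigl\lfloor\frac{2k(L+1)}m\Bigr\rfloor+1,\quad
\tau=2^{-4sL},\quad N_0=4(n^s/\tau)^R,\quad
\eta_0=\frac{\tau}{N_0},\quad\eta=\frac{\eta_0}{40nRs}.
\]
Note that $R\le n$. Every estimate below is an $\eta$-estimate.

\paragraph{The construction.}
We build a tree. Each node $u$ is an event, determined by $X$ and the coins of
$\lambda$, and carries weights $\nu$. The root is the sure event, with
$\nu\equiv1/n$. Nodes of depth $R$ receive the label $\bot$. At a node $u$ of
smaller depth, start with $W=u$ and repeat the following two steps.
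\begin{enumerate}
\item For each $J$ with $|J|<s$, list the elements $y\notin J$ with
$\nu(y)\le1$ in decreasing order of $\hP(W,\,J+y\subseteq X)/\nu(y)$. Let
$E(J)$ be the longest initial segment of weight at most $m/20$.
\item If $\hP(W,\,|X\cap E(J)|\ge m)>\tau\hP(u)+\eta$ for some $J$, choose one
such $J$ and put $E=E(J)$. Remove the event
$W'=W\wedge\{|X\cap E|\ge m\}$ from $W$, and call $W'$ a \emph{piece} with
\emph{container} $E$. If there is no such $J$, stop.
\end{enumerate}
The final $W$ receives the label $\bot$ if $\hP(W)<2\eta_0$. Otherwise it
becomes a cell, with the weights $\nu$ and the final sets $E(J)$.

On a piece $W'$ with container $E$, the circuit $\lambda$ performs a
\emph{round}: it draws $y_1,\dots,y_s$ independently and uniformly from
$X\cap E$. We call the event specified by $W'$ and values of
$y_1,\dots,y_{i-1}$ a \emph{history}. Let $\pi_i$ be the law of $y_i$ given the
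history alone, that is, averaged over $X$. The construction estimates the
probabilities of the $n$ extensions of each history and normalizes them to a
probability vector $\hat\pi_i$, which is taken to be uniform if all the
estimates vanish. The events $(W',y_1,\dots,y_s)$ are the children of $u$, and
their weights are
\[
\nu'=\nu+g^2\sum_{i=1}^s\hat\pi_i .
\]
The circuit $\lambda$ follows $x$ down the tree until it reaches a cell or the
label $\bot$.

\paragraph{Size.}
The pieces of $u$ are disjoint and each has probability more than
$\tau\Pr[u]$, so there are fewer than $1/\tau$ of them. Hence there are at most
$N_0$ nodes and histories in all. Since $\log N_0=O(RsL)=\tO(k/g^2+s)$, the
bounds on time, tolerance and size follow. Every cell has probability at least
$2\eta_0-\eta\ge\eta_0$.

Call a history \emph{faint} if its probability is less than $\eta_0$. The
probability of ever passing through a faint history is at most $\tau$. At any
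other history, $\hat\pi_i(S)\le\pi_i(S)+n\eta/\eta_0$ for every
$S\subseteq[n]$. Applying this to $S$ and to its complement gives
\begin{equation}\label{eq:close}
|\hat\pi_i(S)-\pi_i(S)|\le\frac1{40Rs}.
\end{equation}

\paragraph{Proof of (a).}
Call a round \emph{good} if it at least doubles the weights of $m/2$ or more
elements of $X\cap E$. Weights start at $1/n$ and never decrease, and elements
of a container have weight at most $1$. So each element of $X$ is doubled in
this way at most $L+1$ times, and there are fewer than $R$ good rounds. To
reach depth $R$, some round must fail to be good.

Condition on a piece $W'$ with container $E$, and put $B=X\cap E$. Let
\[
F_i=\{y\in E:\ \hat\pi_i(y)<2\nu(y)/m\},
\]
except that $F_i=\emptyset$ at a faint history. Then
$\hat\pi_i(F_i)\le2\nu(E)/m\le1/10$, so $\pi_i(F_i)\le1/8$ by
\eqref{eq:close}. The indicator $I_i=\ind[y_i\in F_i]$ therefore has
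conditional mean at most $1/8$ given the history. Given both the history and
$X$, its conditional mean is $f_i=|B\cap F_i|/|B|$. Apply Azuma--Hoeffding once
for each of these two filtrations. Except with probability $2e^{-s/128}$,
\[
\sum_if_i\le\sum_iI_i+\frac s{16}\le\frac s4 .
\]
When this holds, at least half of the elements $y\in B$ lie in at most $s/2$ of
the sets $F_i$. If no history in the round is faint, each such $y$ has
\[
\nu'(y)\ge\nu(y)+g^2\cdot\frac s2\cdot\frac{2\nu(y)}m=2\nu(y).
\]
As $|B|\ge m$, the round is good.

Pieces at the same depth are disjoint, and the final events $W$ labelled $\bot$
have total probability at most $2\eta_0N_0=2\tau$. Hence
$\Pr[\lambda(X)=\bot]\le3\tau+2Re^{-s/128}\le2^{-\ell}$.

\paragraph{Proof of (b).}
Fix $q$. Along the path, multiply together the factors
$\ind[y_i\notin q]\,e^{\pi_i(q)}$ of all the draws in all the rounds. Since
$(1-p)e^p\le1$, this product is a supermartingale with respect to the sequence
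of pieces and draws, and its final expectation is at most $1$. If
$X\cap q=\emptyset$, no draw lies in $q$. By Markov's inequality,
\[
\Pr\Bigl[X\cap q=\emptyset\text{ and }\textstyle\sum\pi_i(q)\ge\ell\Bigr]
\le e^{-\ell}.
\]
There are at most $Rs$ draws. So if $\sum\pi_i(q)<\ell$ and no history is
faint, then \eqref{eq:close} shows that the final weights satisfy
$\nu(q)\le1+g^2(\ell+1)\le3g^2\ell$. The sum in (b) is thus at most
$e^{-\ell}+\tau\le2^{-\ell}$.

\paragraph{Proof of (c).}
Let $v$ be the cell of the node $u$. Put $\theta=\tau\Pr[u]+2\eta$ and
$\delta_v=2n\theta$. Nodes at the same depth are disjoint, so
\[
\sum_v\delta_v\le2n(R\tau+2\eta N_0)\le4n^2\tau\le2^{-3sL}.
\]
The stopping rule gives $\Pr_v[|X\cap E(J)|\ge m]\le\theta$, which proves
\eqref{eq:few}.

Inequality \eqref{eq:step} is trivial if $\nu(y)>1$. Otherwise $y$ appears in
the list after $E(J)$. The maximality of $E(J)$ then gives
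$\nu(E(J))>m/20-1\ge m/40$, and the order of the list gives
\[
\frac{\Pr_v[J+y\subseteq X]}{\nu(y)}
\le\frac{\sum_{y'\in E(J)}\hP(W,\,J+y'\subseteq X)}{\nu(E(J))}
\le\frac{40}m\Bigl(m\,{\Pr}_v[J\subseteq X]+n\theta+n\eta\Bigr).
\]
Since $\nu(y)\le1$, $m\ge40$ and $\eta\le\theta$, this implies \eqref{eq:step}.
\end{proof}

\noindent\emph{Remark.} Counting doublings is the argument behind the mistake
bound for Winnow \cite{Lit88}. Conditioning on a few sampled coordinates to
remove correlations is familiar from correlation rounding \cite{RT12}. In the
proof above the samples serve two purposes: they raise the weights of the
elements of $X$, and they certify that a set of large weight meets $X$.

\subsection{Sparse Distributions}\label{sec:sparse}

\begin{lemma}\label{lem:improve}
If $\beta$ is achievable, then so is $\beta'=(1+\beta)/(3+\beta)$.
\end{lemma}
\begin{proof}
We may assume $\ell\le k\le n$. We construct a dictionary with error
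$4\cdot2^{-\ell}$, which suffices after replacing $\ell$ by $\ell+2$. Take
\[
g=\bigl\lceil(k/\ell)^{1/(3+\beta)}\bigr\rceil+1,\qquad
k'=6sgL,\qquad\ell'=2sL,
\]
with $s$ and $m$ as in \eqref{eq:params}.

\paragraph{The dictionary.}
Apply Lemma~\ref{lem:decomp} and write $\lambda=\lambda(X)$. Using fresh coins,
let $Y$ keep each element of $X$ with probability $1/g$, and order $Y$
uniformly at random. In the cell $v$, free sequences and the sets $Y_J$ are
defined from $E_v$. For each cell $v$ and each free sequence $J$ with $|J|<s$,
consider the event
\[
\mathcal A_{v,J}=\{\lambda=v,\ \ J\preceq Y,\ \ |Y_J|\le k'\}.
\]
Let $X_{v,J}$ equal $Y_J$ on this event and $\emptyset$ otherwise.

Conditioned on $\lambda=v$, this is a random set of size at most $k'$. Since
$p_v\ge2^{-t_0}$, a statistical query to it can be answered by a ratio of two
queries to $X$, with tolerance smaller by a factor $2^{-t_0-2}$. We run the
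algorithm for exponent $\beta$ on it with accuracy $\ell'$. The cost is
$t'=\tO(k'^{\beta}\ell'^{1-\beta})=\tO(\ell g^{1+\beta})$, and the result is a
dictionary $h^{v,J}_q=\sum_ic^{v,J}_i(q)\phi^{v,J}_i$ such that for every $q$,
\begin{equation}\label{eq:inner}
\E\Bigl[\ind[\mathcal A_{v,J}]\,
\bigl|h_q^{v,J}(Y_J)-\Dis(Y_J,q)\bigr|\Bigr]\le p_v2^{-\ell'} .
\end{equation}

Call a cell \emph{light} for $q$ if $\nu_v(q)\le3g^2\ell$. With $P$ from
Lemma~\ref{lem:poly}, define
\[
\Gamma_q=\sum_{v\text{ light}}\
\sum_{\substack{J\subseteq q\text{ free}\\|J|<s}}
(-1)^{|J|}\,\ind[\mathcal A_{v,J}]\,h_q^{v,J}(Y_J),
\qquad
h_q(x)=P(|x\cap q|)\ \E[\Gamma_q\mid X=x].
\]
Newton's formula gives
$P(|x\cap q|)=\sum_{|A|\le d}a_{|A|}\ind[A\subseteq q]\ind[A\subseteq x]$,
where $a_j$ is the $j$th forward difference of $P$ at $0$ and
$|a_j|\le2^{d+s/10}$. Thus $h_q$ comes from a dictionary indexed by tuples
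$(v,J,A,i)$, with tests and coefficients
\begin{align*}
\phi_{v,J,A,i}(x)&=\ind[A\subseteq x]\
\E\bigl[\ind[\mathcal A_{v,J}]\,\phi_i^{v,J}(Y_J)\bigm|X=x\bigr],\\
c_{v,J,A,i}(q)&=\ind[v\text{ light}]\ \ind[A\cup J\subseteq q]\
(-1)^{|J|}\,a_{|A|}\,c_i^{v,J}(q).
\end{align*}
The conditional expectation is over the coins only, so these are indeed tests.
The total cost is
\[
O(t_0+t'+sL)=\tO\bigl(k/g^2+\ell g^{1+\beta}\bigr)
=\tO\bigl(k^{\beta'}\ell^{1-\beta'}\bigr).
\]

\paragraph{The error on the noisy copy.}
Fix $q$, and let $\mathcal L$ be the event that $\lambda$ is a light cell. We
claim that
\begin{equation}\label{eq:noisy}
\E\,\bigl|\Gamma_q-\ind[\mathcal L]\Dis(Y,q)\bigr|\le5\cdot2^{-s}.
\end{equation}
By Lemma~\ref{lem:ie}, there are three sources of error. We use repeatedly that
there are at most $n^s\le2^{sL}$ sequences of length $s$, and at most that many
of smaller length.

\emph{Free sequences of length $s$.} Inequality \eqref{eq:step} stays true with
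$\min(1,40\nu_v(y))$ in place of $40\nu_v(y)$. Applying it along a free
sequence $J$ of length $s$ gives
\[
{\Pr}_v[J\subseteq X]\le p_v\prod_{y\in J}40\nu_v(y)+s\delta_v .
\]
Also $\Pr_v[J\preceq Y]=\Pr_v[J\subseteq X]\,g^{-s}/s!$. Summing over light
cells and over free $J\subseteq q$ of length $s$, the contribution is at most
\[
\frac{(120g\ell)^s}{s!}+2^{sL}\cdot s\cdot2^{-3sL}
\le\Bigl(\frac{120e\,g\ell}s\Bigr)^s+2^{-s}\le2\cdot2^{-s}.
\]

\emph{Terms dropped because $|Y_J|>k'$.} Fix $v$ and $J$ with $|J|=j<s$. Let
$J_0,\dots,J_j$ be the initial segments of $J$. By \eqref{eq:few}, outside an
event of $\Pr_v$-measure at most $s\delta_v$ we have $|X\cap E_v(J_i)|<m$ for
all $i$. Fix such a value of $X$.

Generate the order of $Y$ by giving the elements independent uniform times in
$[0,1]$. Condition on $J\preceq Y$ and on the times of the entries of $J$.
These times cut $[0,1]$ into intervals of lengths $b_0,\dots,b_j$. The elements
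$y\in X\setminus J$ now belong to $Y_J$ independently, with probabilities
$g^{-1}\sum_ib_i\ind[y\in E_v(J_i)]$. These probabilities add up to at most
$m/g=sg$, so $|Y_J|>k'$ has conditional probability at most $2^{-k'}$. The
contribution of all $v$ and $J$ is at most
\[
2^{sL}\bigl(s\,2^{-3sL}+2^{-k'}\bigr)\le2\cdot2^{-s}.
\]

\emph{The recursive dictionaries.} By \eqref{eq:inner}, these contribute at
most $2^{sL}2^{-\ell'}\le2^{-s}$. This proves \eqref{eq:noisy}.

\paragraph{The error of $h_q$.}
Let $Z=|X\cap q|$. Since $Y$ and $\lambda$ are independent given $X$,
\[
h^*(X):=P(Z)\,\E\bigl[\ind[\mathcal L]\Dis(Y,q)\bigm|X\bigr]
=\Pr[\mathcal L\mid X]\ P(Z)\,(1-1/g)^Z .
\]
Lemma~\ref{lem:poly} and \eqref{eq:noisy} give
$\E|h_q(X)-h^*(X)|\le2^{s/10}\cdot5\cdot2^{-s}\le2^{-\ell}$. If $Z\ge1$ then
$|h^*(X)|\le2^{-\ell}$, and if $Z=0$ then $h^*(X)=\Pr[\mathcal L\mid X]$.
Therefore, by parts (a) and (b) of Lemma~\ref{lem:decomp},
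\[
\E\,|h^*(X)-\Dis(X,q)|\le2^{-\ell}+\Pr[Z=0\text{ and not }\mathcal L]
\le3\cdot2^{-\ell}. \qedhere
\]
\end{proof}

\subsection{Arbitrary Distributions}\label{sec:dense}

The reduction to small sets follows the approach of \cite{DKR25,CPS25}. Similar
trees appear in Bshouty's algorithm for DNF \cite{Bsh96} and in the
decomposition of submodular functions in \cite{GHRU11}.

\begin{lemma}\label{lem:dense}
If $\beta$ is achievable, then the conclusion of the second part of
Theorem~\ref{thm:main} holds with $\gamma=\beta/(1+\beta)$.
\end{lemma}
\begin{proof}
We may assume $\ell\le n$, and it again suffices to reach error
$4\cdot2^{-\ell}$. Put $k=\lceil\ell(n/\ell)^{1/(1+\beta)}\rceil$,
$a=\lceil\ell n/k\rceil$ and $\eta=2^{-\ell}/a$.

We build a binary tree whose nodes are pairs $(S,U)$ of disjoint sets, with
root $(\emptyset,[n])$. A node is a leaf if $|S|=a$ or $U=\emptyset$. Each node
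has a \emph{bad event}
\[
\mathcal B=\{X\cap S=\emptyset\text{ and }|X\cap U|>k\}.
\]
At an inner node, choose $i\in U$ to maximize the $\eta$-estimate of
$\Pr[\mathcal B,\,i\in X]$. By averaging,
$\Pr[\mathcal B,\,i\in X]\ge(k/n)\Pr[\mathcal B]-\eta$. The two children are
$(S+i,U\setminus\{i\})$ and $(S,U\setminus\{i\})$. A path has at most $n$ steps
and takes the first child at most $a$ times, so there are at most $(n+1)^a$
leaves.

A set $q$ determines a path, which takes the first child exactly when $i\in q$.
Along the path $\Pr[\mathcal B]$ never increases, and a step to the first child
lowers it to at most $(1-k/n)\Pr[\mathcal B]+\eta$. At the leaf, either
$U=\emptyset$ and $\mathcal B$ is impossible, or
$\Pr[\mathcal B]\le e^{-\ell}+a\eta\le2\cdot2^{-\ell}$. Also
$S\subseteq q\subseteq S\cup U$, so
\[
\Dis(x,q)=\Dis(x,S)\,\Dis(x\cap U,q).
\]

For every leaf, construct a dictionary with error $2^{-\ell}$ for the random
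set that equals $X\cap U$ when $|X\cap U|\le k$ and is empty otherwise. Replace
each of its tests $\phi$ by
\[
\ind[x\cap S=\emptyset,\ |x\cap U|\le k]\ \phi(x\cap U),
\]
and set its coefficients to zero unless $q$ reaches this leaf. The union of
these dictionaries has error at most $3\cdot2^{-\ell}$. The cost is
$\tO(a+k^\beta\ell^{1-\beta})=\tO(n^\gamma\ell^{1-\gamma})$.
\end{proof}

The map $\beta\mapsto(1+\beta)/(3+\beta)$ is a contraction of $[0,1]$ with
fixed point $\sqrt2-1$. Starting from the trivial dictionary,
Lemma~\ref{lem:improve} shows that every term of the sequence
\[
1,\ \frac12,\ \frac37,\ \frac5{12},\ \frac{17}{41},\ \dots\
\longrightarrow\ \sqrt2-1
\]
is achievable. So any fixed $\beta>\sqrt2-1$ is reached after a constant number
of steps. As $\beta$ ranges over $(\sqrt2-1,1]$, the ratio $\beta/(1+\beta)$
ranges over $(1-1/\sqrt2,1/2]$. With Lemma~\ref{lem:dense}, this proves the
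main theorem.

\begin{theorem}[Theorem~\ref{thm:main} Restated]
Fix $\beta\in(\sqrt2-1,1]$ and $\gamma\in(1-1/\sqrt2,1/2]$. For every random
set $X\subseteq[n]$, a dictionary with error at most $2^{-\ell}$ can be
constructed at cost $\tO(n^\gamma\ell^{1-\gamma})$, and at cost
$\tO(k^\beta\ell^{1-\beta})$ if $|X|\le k$ always.
\end{theorem}

\section{Learning}\label{sec:learn}

\begin{definition}[Agnostic learning]
Let $(X,y)$ be an arbitrary random pair in $2^{[n]}\times[0,1]$, and let $opt$
be the minimum of $\E|f(X)-y|$ over all coverage functions $f$. An algorithm
\emph{agnostically learns coverage functions} to accuracy $\alpha$ if, given
independent samples of $(X,y)$, it outputs with probability $1-\delta$ a
hypothesis $h$ with $\E|h(X)-y|\le opt+\alpha$.
\end{definition}

A dictionary can take the place of the monomials in the $L_1$ regression
algorithm of Kalai et al.\ \cite{KKMS08}.

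\begin{corollary}
For $\alpha,\delta\in(0,1/2]$, coverage functions are agnostically learnable to
accuracy $\alpha$ in time
$2^{O(n^{0.293}\log(1/\alpha))}\poly(\log(1/\delta))$. If $|X|\le k$ always,
the time is $2^{\tO(k^{0.415}\log(1/\alpha))}\poly(\log(1/\delta))$.
\end{corollary}
\begin{proof}
Answer the queries of Theorem~\ref{thm:main} from fresh samples, to obtain a
dictionary of size $N$ with error $\alpha/8$. Fix the coins of its tests to
accuracy $\alpha/(8N^2)$. Let $\mathcal H$ be the class of functions
$b_0+\sum_ib_i\tilde\phi_i$ with all $|b_i|\le N$. By the triangle inequality,
every coverage function is within $\alpha/4$ of a member of $\mathcal H$ in
$L_1$.

The loss of a member of $\mathcal H$ is $O(N^2)$ and is $1$-Lipschitz in each
of at most $N+1$ parameters. Hoeffding's inequality and a union bound over a
grid show that $\poly(N/\alpha)\log(1/\delta)$ new samples estimate all
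expected losses to within $\alpha/4$. An empirical minimizer is found by linear
programming, and its error is at most $opt+3\alpha/4$.
\end{proof}

\section{Private Query Release and Dictionaries}\label{sec:private}

A database $D$ is a list of rows, each with $n$ Boolean attributes. Its size
$|D|$ is public, and two databases are \emph{adjacent} if they differ in one
row.

\begin{definition}[Differential privacy \cite{DMNS06}]
An algorithm $A$ is \emph{$\eps$-differentially private} if
$\Pr[A(D)\in Q]\le e^\eps\Pr[A(D')\in Q]$ for all adjacent $D,D'$ and every set
$Q$ of outputs.
\end{definition}

We use the Laplace mechanism in the following form \cite{DMNS06}. Suppose an
algorithm reads $D$ only through $K$ adaptively chosen real numbers, each of
which changes by at most $\Delta$ between adjacent databases. If independent
Laplace noise of scale $K\Delta/\eps$ is added to each number, the algorithm is
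$\eps$-differentially private. With probability $1-\delta$, all the noise terms
are at most $(K\Delta/\eps)\ln(K/\delta)$ in absolute value. We always halt the
algorithm of Theorem~\ref{thm:main} after its stated running time, so privacy
does not depend on the answers being accurate.

We represent a row $r$ by the set of literals that it makes true, and a
disjunction $c$ by its set of literals. Both are subsets of a universe of size
$2n$, and
\[
\CQ_D(c)=1-\frac1{|D|}\sum_{r\in D}\Dis(r,c).
\]
Since $\Dis$ is symmetric, either the row or the query can play the part of
$X$.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $X$ be a uniformly random row of $D$. Let $t$ be the cost of a dictionary
with error $\alpha/2$. Choosing $\gamma$ slightly below $0.293$ gives
$t=O(n^{0.293}\log(1/\alpha))$. Put $N=2^t$ and $\sigma=\alpha/(2N^2)$.

Construct the dictionary, obtain numbers $e_i$ within $\sigma$ of
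$\E\,\phi_i(X)$, and release
\[
H(c)=1-\sum_ic_i(c)\,e_i .
\]
For every $c$ at once, the error is at most $\alpha/2+N^2\sigma=\alpha$.

This takes at most $2N$ statistical queries of tolerance $\sigma$. To answer
one, run its test on every row with independent coins, and add Laplace noise to
the fraction of rows accepted. For every setting of the coins we have
$\Delta=1/|D|$, so the algorithm is private. By Hoeffding's inequality and the
bound on the noise, all answers are within $\sigma$ with probability $1-\delta$
once $|D|\ge\poly(N/\alpha)\log(1/\delta)/\eps$.
\end{proof}

The second part of the next proof follows the method of boosting for queries of
Dwork, Rothblum and Vadhan \cite{DRV10}.

\begin{proof}[Proof of Corollary~\ref{cor:kway}]
Let $X\sim\Pi$ be a random query, so that $|X|\le k$. Let
$t=\tO(k^{0.415}\log(1/\alpha))$ be the cost of a dictionary with error
$\alpha/30$. Put $N=2^t$ and $\sigma=\alpha/(60N^2)$.

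Construct the dictionary and fix the coins of its tests to accuracy $\sigma$.
Obtain numbers $\bar c_i$ within $\sigma$ of $\frac1{|D|}\sum_{r\in D}c_i(r)$,
and let $H=1-\sum_i\bar c_i\tilde\phi_i$. Averaging the guarantee of the
dictionary over $q=r\in D$ gives
\begin{equation}\label{eq:avg}
\E_{c\sim\Pi}\,|H(c)-\CQ_D(c)|\le\alpha/30+2N^2\sigma\le\alpha/10 .
\end{equation}
For the first part, the queries to $\Pi$ are answered from samples. The
database is read only through at most $N$ averages, with $\Delta=2N/|D|$, so
the Laplace mechanism gives the claim.

For the second part, let $T=O(k\log n)$ be an odd integer with
$T\ge4\ln|\CCC_k|$. For $j=1,\dots,T$, compute $H_j$ as above for the
distribution
\[
\Pi_j(c)\ \propto\ \exp\Bigl(\sum_{i<j}u_i(c)\Bigr),\qquad\text{where }
u_i(c)=\min\Bigl(1,\frac{|H_i(c)-\CQ_D(c)|}\alpha\Bigr).
\]
Release the pointwise median of $H_1,\dots,H_T$.

The distributions $\Pi_j$ depend on $D$, so queries to them must also be
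answered privately. Given a test, we fix its coins to accuracy $\sigma/2$,
compute its mean under $\Pi_j$ by enumerating $\CCC_k$, and add Laplace noise.
With $H_1,\dots,H_{j-1}$ held fixed, changing one row changes each $u_i(c)$ by
at most $1/(\alpha|D|)$. It therefore changes each probability $\Pi_j(c)$ by a
factor of at most $e^{2T/(\alpha|D|)}$. For $|D|\ge2T/\alpha$, the mean changes
by at most $4T/(\alpha|D|)$.

In all, the algorithm reads $K\le2TN$ numbers, with
$\Delta\le4TN/(\alpha|D|)$. So it is private, and with probability $1-\delta$
all its answers are within $\sigma$ once
$|D|\ge\poly(TN/\alpha)\log(1/\delta)/\eps$. Since $|\CCC_k|\le(2n+1)^k$, the
running time is as claimed.

Finally, \eqref{eq:avg} gives $\E_{\Pi_j}u_j\le1/10$. Because
$e^u\le1+(e-1)u$ on $[0,1]$, each round multiplies
$\sum_c\exp(\sum_iu_i(c))$ by at most $e^{0.18}$. Hence for every $c\in\CCC_k$,
\[
\sum_{j=1}^Tu_j(c)\le\ln|\CCC_k|+0.18\,T<T/2 .
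\]
Fewer than half of the values $H_j(c)$ are then at distance $\alpha$ or more
from $\CQ_D(c)$, so their median is within $\alpha$.
\end{proof}

\end{document}
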